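# A Square-Root Law for Probability Flow Memorization in Normalized Fixed-Depth Analytic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Using the probability flow distance (PFD), Zhang et al. observed that memorization in diffusion distillation is governed by $N/\sqrt{|\theta|}$, for $N$ training samples and $|\theta|$ parameters. Classical capacity theory would predict $N/|\theta|$. We prove a square-root law for representational capacity by showing that the limiting resource is the number of *neurons*. We consider fixed-depth networks with analytic nonlinearities, polynomially bounded weights, and pre-activations and outputs of expected maximal size $N^{o(1)}$. For nearly orthogonal unit-norm data in dimension $d$ polynomially related to $N$, we show:

1. $2N$ neurons suffice for vanishing PFD memorization error. With $N^{1-\varepsilon}$ neurons, no network does asymptotically better than outputting zero. For dense networks the threshold is thus $N=|\theta|^{1/2\pm o(1)}$.
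2. For $d\le N$, merely reproducing the training distribution takes only $O(\sqrt{Nd\log N})$ neurons.
3. For i.i.d. spherical data, all bounded denoisers in this class with $N^{1-\varepsilon}$ neurons have vanishing train–test gap at noise levels of order at least $(\log N)^{-1/2}$. This includes levels where the empirical denoiser overfits completely.

The lower bound and the gap bound also allow a data component of small Gaussian width.

## 1 Introduction

A diffusion model that minimizes its training loss exactly reproduces its training set, so it matters how large a network must be before this can happen. Zhang et al. [ZHC+25] measure the distance to this solution seed by seed. Their memorization error $\mathcal E_{\mathtt{mem}}$ compares a student's sample with the sample that the exact flow of the empirical distribution produces from the same noise. For U-Nets of increasing width, they found that the error curves nearly coincide when plotted against $N/\sqrt{|\theta|}$.

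The square root is unexpected. Deep networks can interpolate about as many labels as they have parameters [YSJ19, Ver20], and $N$ points in $\mathbb R^d$ are described by $Nd$ numbers. When $d\ll N$, counting datasets therefore cannot show that $N^2$ parameters are needed. Existing diffusion theory studies particular shallow denoisers [BPMD25, GVM25, BUBM25], where neurons and parameters are proportional, or gives sufficient network sizes [YZTC25]. It leaves open whether depth lets a network use all of its weights to imitate the empirical flow.

**Our Contribution.** We show that it does not, for fixed-depth analytic networks with polynomially bounded weights and activations of size $N^{o(1)}$. The class allows SiLU, GELU, attention, normalization layers and any fixed number of sampling steps. It excludes ReLU. We assume that each sample has a nearly orthogonal individual component, possibly added to a shared structure of small Gaussian width.

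- **The square-root law.** Memorizing in PFD requires $N^{1-o(1)}$ neurons (Theorem 2). Without the shared structure, $2N$ neurons suffice (Theorem 3). A dense network has $\Theta(\sqrt{|\theta|})$ neurons, which gives the law up to a factor $N^{o(1)}$.
- **Copying is cheaper than following the flow.** For $d\le N$, a dense network with $O(Nd\log N)$ parameters can reproduce the whole training distribution (Theorem 4). The lower bound thus applies to networks that have ample room to store the data.
- **A generalization bound in terms of neurons.** For i.i.d. data at high noise, the denoising loss converges uniformly once the sample size exceeds the number of neurons by a polynomial factor (Theorem 5).

All three rest on one observation, apart from the constructions. A network with few neurons does not respond when the individual component of a typical training sample is added to its input, even if its weights were chosen with full knowledge of the data (Theorem 1).

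## 2 Empirical Flows and Student Networks

We let $N\to\infty$. Fix an integer $A\ge3$, constants $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$, and a sequence $\Lambda_N$ with
$$\exp\big((\log N)^{9/10}\big)\le\Lambda_N\le N^{o(1)}.$$
The lower limit on $\Lambda_N$ is used only for the constructions. We assume $d\le N^A$ and write
$$\mu=N^{-\alpha},\qquad \beta_*=\sqrt{2\log N}.$$
Vector norms $|\cdot|$ are Euclidean, and $\gamma$ denotes $\mathcal N(0,I_d)$.

### 2.1 The Mapping Induced by the Training Set

Let $p_{\mathtt{emp}}$ be uniform on $y_1,\dots,y_N\in\mathbb R^d$. We use the probability flow ODE [SSK+21] with the EDM schedule [KAAL22]. In the variables $\beta=1/t$ and $a_\beta=x_t/t$, it reads
$$\frac{\mathrm d a_\beta}{\mathrm d\beta}=D^{\mathtt{emp}}_\beta(a_\beta):=\sum_k\pi_k\,y_k,\qquad a_0=x\sim\gamma, \tag{1}$$
where
$$\pi_k=\frac{e_{y_k}(a_\beta)}{\sum_j e_{y_j}(a_\beta)},\qquad e_y(a)=\exp\big(\beta\langle a,y\rangle-\beta^2|y|^2/2\big).$$

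The state $a_\beta$ has the law of $g+\beta y_J$, with independent $g\sim\gamma$ and uniform $J$. Under this law $a-\beta D_\beta^{\mathtt{emp}}(a)=\mathbb E[g\mid a]$, so $\mathbb E|\frac{\mathrm d}{\mathrm d\beta}(a_\beta/\beta)|\le\sqrt d/\beta^2$. Hence
$$\Phi_{\mathtt{emp}}(x)=\lim_{\beta\to\infty}a_\beta/\beta$$
exists almost surely and has law $p_{\mathtt{emp}}$. We write $\Phi_{\mathtt{emp}}(x)=y_I$ with $I=I(x)$.

As in [ZHC+25], we evaluate a student through its own seed-to-sample map $G$. With the identity descriptor,
$$\mathcal E_{\mathtt{mem}}(G)=\big(\mathbb E\,|G(x)-\Phi_{\mathtt{emp}}(x)|^2\big)^{1/2}.$$

### 2.2 Definition of the Network Class

**Definition 1 (Analytic network).** An analytic network has $L\le A$ hidden layers $z^1,\dots,z^L$ and an output $G=z^{L+1}:\mathbb R^d\to\mathbb R^d$, given by
$$z^l(x)=W_l\,x+F_l\big(z^1(x),\dots,z^{l-1}(x)\big).$$
Each $W_l$ is a real matrix with $\|W_l\|\le N^A$, and $F_1$ is constant. Each $F_l$ is real on real arguments, is holomorphic on the tube $\{\zeta:\max_j|\operatorname{Im}\zeta_j|<1\}$, and satisfies $|F_l(\zeta)|\le N^A(1+|\zeta|)^A$ there. The scalar coordinates $z_j$ of the hidden layers are the *neurons*.

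The network is *normalized* at a random input $X$ if
$$\mathbb E\big[\max_j|z_j(X)|+|G(X)|\big]\le\Lambda_N .$$
When no input is named, we mean $X\sim\gamma$.

Neurons are thus pre-activations. With polynomially bounded weights, the definition covers logistic, tanh, softplus, SiLU and GELU layers, skip connections, products and softmax, and hence attention. It covers normalization layers with a fixed positive stabilizer, after their inputs are rescaled by a constant. The number of parameters inside $F_l$ is unrestricted.

Running a fixed number of Euler or Heun steps with an analytic score network and polynomially bounded coefficients gives another analytic network. The constant $A$ increases, and the number of neurons is multiplied by the number of calls.

### 2.3 Assumption on the Data

**Assumption 1.** The samples have the form $y_k=u_k+v_k$, where:

1. (Individual components) $|v_k|=1$, $|\langle v_j,v_k\rangle|\le\mu$ for $j\ne k$, and $|\langle u_j,v_k\rangle|\le\mu$ for all $j,k$.
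2. (Shared structure) All $u_k$ lie in a compact set $U\subset\{|u|\le A\}$ whose Gaussian width $\omega=\mathbb E\sup_{u\in U}\langle g,u\rangle$ is $o(\sqrt{\log N})$.

We call the data *unstructured* if $U=\{0\}$.

Part 2 allows $N^{o(1)}$ class centers, or an arbitrary bounded set in a subspace of dimension $o(\log N)$. Part 1 holds with probability $1-o(1)$ when $d\ge N^{3\alpha}$ and the $v_k$ are independent, uniform on the sphere and independent of the $u_j$. This follows from spherical concentration and a union bound. Since $\alpha$ may be small, $N$ may be any fixed power of $d$.

## 3 Insensitivity of Networks with Few Neurons

Call a random input *admissible* if $X=\xi+g$, where $g\sim\gamma$ is independent of $\xi$ and $\mathbb E|\xi|\le N^A$.

**Theorem 1.** *There is $b=b(A,\alpha,\varepsilon)>0$ such that the following holds for all large $N$. Let $v_1,\dots,v_N$ be unit vectors with $|\langle v_j,v_k\rangle|\le\mu$ for $j\neq k$. Let $G$ be an analytic network with at most $N^{1-\varepsilon}$ neurons, normalized at an admissible input $X$. If $K$ is an independent uniform index, then*
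$$\mathbb P\Big(\sup_{s\in[-N^b,N^b]}|G(X+sv_K)-G(X)|>N^{-b}\Big)\le N^{-b}.$$

The network may depend on the $v_k$ in any way. For comparison, $K$ can be read off from $g+sv_K$ as soon as $s$ is slightly larger than $\beta_*$. The network misses the signal even when $s$ is polynomially large.

The proof follows the line $X+sv_K$ through the layers. At a typical input, the gradient of each neuron correlates with only a few of the $v_k$. With few neurons, most lines therefore have a short stretch on which no neuron moves. If the earlier layers barely move on a large complex disc, the next layer is holomorphic there. Its smallness on the short stretch then spreads to a smaller disc whose radius is still a power of $N$. Details are in Appendix B.

## 4 Consequences for Memorization and Generalization

### 4.1 Scaling Behavior of Memorization

We treat two kinds of students.

**(a) Few-step students.** The map $G$ is a normalized analytic network.

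**(b) Many-step students with input noise.** The student computes
$$X_r=x+\sum_{q<r}c_{rq}\,G_q(X_q)+\nu g_r,\qquad r=1,\dots,n_0,$$
and returns $G(x)=G_{n_0}(X_{n_0})$. The $g_r\sim\gamma$ are independent, and each $G_r$ is an analytic network normalized at $X_r$. We require $0<\nu\le1$, and that $n_0$, $\max|c_{rq}|$ and $1/\nu$ are at most $N^{o(1)}$. The expectation in $\mathcal E_{\mathtt{mem}}$ includes the $g_r$.

Type (b) covers explicit solvers with slightly perturbed inputs, run up to $\beta=N^{o(1)}$. The last call may contain a fixed number of further steps.

**Theorem 2 (Necessity).** *Under Assumption 1, let $G$ be a student of type (a) or (b) in which each network has at most $N^{1-\varepsilon}$ neurons. Then $|G(x)-\Phi_{\mathtt{emp}}(x)|\ge1-o(1)$ with probability $1-o(1)$. In particular,*
$$\mathcal E_{\mathtt{mem}}(G)\ge1-o(1).$$

For unstructured data, the student that always outputs zero has error exactly $1$.

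**Theorem 3 (Sufficiency).** *For unstructured data satisfying Assumption 1, some normalized logistic network with two hidden layers of width $N$ has $\mathcal E_{\mathtt{mem}}=o(1)$.*

Now consider *dense* logistic networks. These have a fixed number $L\in[3,A]$ of fully connected hidden layers of width $w\ge d$, with skip connections. They have $Lw$ neurons and $|\theta|=\Theta(w^2)$ parameters, so the two theorems give the following.

**Corollary 1 (Square-root law).** *For unstructured data satisfying Assumption 1, let $\mathcal E^*_{\mathtt{mem}}$ be the infimum of $\mathcal E_{\mathtt{mem}}$ over normalized dense networks of a given size that satisfy Definition 1. For a constant $c_L>0$,*
$$\mathcal E^*_{\mathtt{mem}}\to0\quad\text{if } \frac{N}{\sqrt{|\theta|}}\le c_L,
\qquad
\mathcal E^*_{\mathtt{mem}}\to1\quad\text{if } \frac{N}{\sqrt{|\theta|}}\ge N^{\varepsilon}.$$

### 4.2 Copying versus Following the Flow

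**Theorem 4.** *Under Assumption 1 with $d\le N$, some normalized logistic network with three hidden layers and $O(\sqrt{Nd\log N})$ neurons satisfies $W_2(\operatorname{Law}(G(x)),p_{\mathtt{emp}})=o(1)$.*

The output of this network lies within $o(1)$ of a training sample with probability $1-o(1)$, so it memorizes in the nearest-neighbor sense of [YCKR23]. The two notions of memorization therefore have different capacities.

| Goal, for unstructured data | Neurons | Parameters of a dense network |
|---|---|---|
| Reproduce $p_{\mathtt{emp}}$ | $O(\sqrt{Nd\log N})$ suffice | $O(Nd\log N)$ suffice |
| Make $\mathcal E_{\mathtt{mem}}$ vanish | $N^{1\pm o(1)}$ | $N^{2\pm o(1)}$ |

For $d=N^{0.1}$, the two parameter counts are about $N^{1.1}$ and $N^2$. In between, a network can store every sample but cannot find the one that the flow assigns to its seed.

### 4.3 Train–Test Gap of the Denoising Loss

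For a denoiser $D$ at noise level $1/\beta$, define
$$\ell_{\mathtt{train}}(D)=\frac1N\sum_k\mathbb E|D(g+\beta y_k)-y_k|^2,\qquad
\ell_{\mathtt{test}}(D)=\mathbb E|D(g+\beta y)-y|^2,$$
where $y$ is a fresh sample.

**Theorem 5.** *Let the samples be i.i.d. copies of $y=u+v$. Here $u$ has any law on a set $U$ as in Assumption 1, $v$ is independent and uniform on the unit sphere, and $d\ge N^{3\alpha}$. Fix $0\le\beta\le A\sqrt{\log N}$. There is $c>0$ such that, with probability $1-o(1)$ over the training set,*
$$\sup_D\,|\ell_{\mathtt{train}}(D)-\ell_{\mathtt{test}}(D)|\le N^{-c}.$$
*The supremum is over analytic networks that have at most $N^{1-\varepsilon}$ neurons, are normalized at $g+\beta y$, and satisfy $|D|\le A+1$ on $\mathbb R^d$.*

*Conversely, suppose also that $\beta\ge(1+\tau)\beta_*$ for a fixed $\tau>0$. The denoiser $D_\beta^{\mathtt{emp}}$ has $N$ neurons and meets the other conditions. With probability $1-o(1)$, it has $\ell_{\mathtt{train}}=o(1)$ and $\ell_{\mathtt{test}}\ge1-o(1)$.*

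Thus no training algorithm can make a dense denoiser in this class overfit at these noise levels with $N^{2-2\varepsilon}$ parameters. Theorems 2–5 are proved in Appendix C.

## 5 Discussion & Conclusion

**The origin of the square root.** Selecting the sample that the empirical flow assigns to a seed costs about one neuron per candidate. The square root appears when an architecture is scaled through its width with square weight matrices. The softmax denoiser in (1) has $N$ neurons but only $O(Nd)$ parameters. This suggests an experiment: vary the shape of the network at fixed $|\theta|$ and see whether the transition follows the number of neurons.

**Limitations.** The results are asymptotic, and the exponent $b$ in the proof decreases exponentially with depth. They concern what a network can represent, so they say nothing about training time or about the generalization error $\mathcal E_{\mathtt{gen}}$ of [ZHC+25]. A convolutional network has a neuron for every channel and pixel, and the bounds do not predict the numerical location of the transition in those experiments. ReLU networks and noiseless samplers with an unbounded number of steps are not covered. For ReLU, rescaling makes the bound on neurons vacuous, and polynomial lower bounds at fixed depth face known barriers from circuit complexity [VS20].

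---

Appendix A discusses earlier work. Appendix B proves Theorem 1, and Appendix C proves the results of Section 4.

## A Related Works

### A.1 Memorization in Diffusion Models

The error $\mathcal E_{\mathtt{mem}}$ and the empirical square-root law are due to [ZHC+25]. Two theoretical works are closest. Buchanan et al. [BPMD25] compute the loss of Gaussian-mixture denoisers that store part of the training set. Ye et al. [YZTC25] construct ReLU networks for the empirical score whose size grows linearly in $N$. Neither result is a lower bound over deep networks.

Random-feature denoisers are analyzed in [GVM25, BUBM25]. Pai et al. [PSMA26] study the dependence of the memorization threshold on the parameter count, and Levine and Weiss [LW26] observe that a narrow bottleneck prevents memorization. The collapse of empirical trajectories onto single samples, which occurs here at $\beta_*$, was described in [BBDM24]. Uniform bounds for score matching such as [GPPX23] allow more general data and noise levels than Theorem 5, but their sample sizes grow at least linearly in the parameter count.

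### A.2 Network Capacity

The interpolation capacity of deep networks scales with parameters [YSJ19, Ver20]. Theorem 4 adapts the standard two-level lookup table behind such results. Neuron counts appear in two-layer associative memories [KH21] and in the two-layer law of robustness conjectured in [BLN21]. The law proved for general depth counts parameters [BS21].

### A.3 Proof Techniques

Lemma 1 is an elementary form of the classical propagation of smallness for holomorphic functions. Analytic continuation was used to limit shallow networks in, for example, [Att26]. Lemma 2 is the usual counting argument for statistical queries [Szö09]. Comparing runs with and without a planted index follows the hybrid argument of [BBBV97]. The first step of Lemma 4 is the strong-converse argument of channel coding. To our knowledge, the layer-by-layer combination of these tools, and the resulting lower bound on neurons, are new.

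## B Proofs for Section 3

Throughout, $N$ is large. We call each neuron a *unit*, and we count the whole output $G$ as one further, vector-valued unit.

Induction over the layers in Definition 1 gives a constant $C_0=C_0(A)$ with the following property:

> **(H)** On the set of $x\in\mathbb C^d$ where $|x|<N^{A+3}$ and all neurons in layers before $l$ have imaginary part less than $1$ in absolute value, $z^l$ is holomorphic and $|z^l|\le B:=N^{C_0}$.

**Lemma 1.** *Let $f$ be a vector-valued holomorphic function on $\{|s|<R\}$ with $|f|\le B$. Suppose $|f|\le\eta$ on a set $S\subset[-1,1]$ of measure at least $1$. For every integer $r\ge1$ and every $1\le\rho\le R/2$,*
$$\sup_{|s|\le\rho}|f(s)|\le C_r\,\rho^r(\eta+BR^{-r}),$$
*where $C_r$ depends only on $r$.*

*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $r-1$. Cauchy's estimates give $|f(s)-P(s)|\le2B(|s|/R)^r$ for $|s|\le R/2$.

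Choose $r$ points of $S$ at mutual distances at least $1/(2r)$. This can be done greedily, because each chosen point excludes measure at most $1/r$. At these points $|P|\le\eta+2BR^{-r}$. Lagrange interpolation gives $|P(s)|\le r(4r\rho)^{r-1}(\eta+2BR^{-r})$ for $|s|\le\rho$. Adding the Taylor remainder proves the claim. ∎

**Lemma 2.** *Let the $v_k$ be as in Theorem 1. If $\|M\|_F\le\Lambda$ and $2\Lambda^2\mu\le\eta^2$, then at most $2\Lambda^2/\eta^2$ indices satisfy $|Mv_k|>\eta$.*

*Proof.* Suppose there are $q$ such indices. The Gram matrix of their vectors has norm at most $1+q\mu$. Hence
$$q\eta^2\le\Lambda^2(1+q\mu)\le\Lambda^2+q\eta^2/2.\qquad∎$$

**Lemma 3.** *For every $\kappa\in(0,1)$ there is $c=c(\kappa,A)>0$ with the following property. If an analytic network is normalized at an admissible input $X$, then with probability at least $1-N^{-c}$ every unit $z$ satisfies $\|\nabla z(X)\|_F\le N^\kappa$.*

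*Proof.* Put $Q=N^{\kappa/(3A+3)}$. Let $\mathcal S$ be the set of real inputs at which every unit has norm at most $Q$. By Markov's inequality, $\delta:=\mathbb P(X\notin\mathcal S)\le\Lambda_N/Q$.

Take an independent $g'\sim\gamma$ and set
$$X_\vartheta=\xi+g\cos\vartheta+g'\sin\vartheta,\qquad \rho_l=Q^{-3l},\qquad h_l=\rho_{l-1}/Q.$$
For real $\vartheta$, the vector $X_\vartheta$ has the law of $X$. By Markov's inequality, both of the following hold outside an event of probability at most $\delta'=2(A+1)\delta+3N^{-2}$:

- $|\xi|,|g|,|g'|\le N^{A+2}$.
- For each $1\le l\le L+1$, we have $X_\vartheta\in\mathcal S$ for at least half of the $\vartheta\in[-h_l,h_l]$.

We claim that then every unit $z$ in layer $l$ satisfies
$$\Big|\frac{\mathrm d}{\mathrm d\vartheta}z(X_\vartheta)\Big|\le\frac1{2\rho_l}\qquad\text{for complex }|\vartheta|\le\rho_l. \tag{2}$$

Suppose (2) holds for the earlier layers. On $|\vartheta|<\rho_{l-1}$, their neurons stay within $1/2$ of their real values at $0$. By (H), $z(X_\vartheta)$ is holomorphic and bounded by $B$ on this disc. Apply Lemma 1 to $s\mapsto z(X_{h_ls})$ with $R=\eta=Q$, $\rho=1$, and a constant $r$ such that $Q^r\ge B$. This gives $|z(X_\vartheta)|\le2C_rQ$ for $|\vartheta|\le h_l$. By Cauchy's estimate, the derivative on $|\vartheta|\le h_l/2$ is at most
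$$4C_rQ/h_l=4C_r/(Q\rho_l).$$
Since $\rho_l\le h_l/2$ and $Q\to\infty$, this proves (2).

Taking $\vartheta=0$ gives $|\nabla z(X)g'|\le N^\kappa/2$ for all units, with probability at least $1-\delta'$.

For any nonzero matrix $M$ we have $\mathbb E|Mg'|^4\le3\|M\|_F^4$. The Paley–Zygmund inequality then gives $\mathbb P(|Mg'|>\|M\|_F/2)\ge3/16$. Condition on $X$ and apply this to the unit with the largest gradient. The probability that some gradient exceeds $N^\kappa$ is at most $16\delta'/3\le N^{-c}$. ∎

### Proof of Theorem 1

*Step 1: most lines have a quiet stretch.* Let $\kappa=\min(\alpha,\varepsilon)/5$. Call a pair $(x,k)$ *quiet* if $|\nabla z(x)v_k|\le N^{-\kappa}$ for every unit $z$. Apply Lemma 3, and then apply Lemma 2 to each unit with $\Lambda=N^\kappa$ and $\eta=N^{-\kappa}$. This gives
$$\mathbb P\big((X,K)\text{ is not quiet}\big)\le N^{-c}+\frac{(N^{1-\varepsilon}+1)\,2N^{4\kappa}}{N}\le N^{-c}+4N^{-\varepsilon/5}=:\delta .$$

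Write $Z=\langle g,v_K\rangle$ and $X^\perp=X-Zv_K$. Then $Z$ is standard normal and independent of $(X^\perp,K)$. Define
$$S=\{s\in[-1,1]:(X^\perp+sv_K,K)\text{ is quiet}\}.$$
The density of $Z$ exceeds $1/5$ on $[-1,1]$. So whenever $S$ has measure less than $1$, the conditional probability that $(X,K)$ is not quiet is at least $1/5$. Consequently, with probability at least $1-5\delta-2N^{-2}$, the set $S$ has measure at least $1$ and $|X^\perp|\le2N^{A+2}$. Fix such a pair $(X^\perp,K)$.

*Step 2: propagation through the layers.* Define constants
$$b_0=1,\qquad r_l=\lceil(C_0+1)/b_{l-1}\rceil,\qquad b_l=\frac{\kappa}{2r_l+2}\le\frac{b_{l-1}}2 .$$
We claim that for every unit $z$ in layer $l$, the function $f(s)=z(X^\perp+sv_K)$ satisfies
$$|f(s)-f(0)|\le N^{-\kappa/3}\qquad\text{for complex }|s|\le N^{b_l}. \tag{3}$$

Suppose (3) holds for the earlier layers. Their values at $0$ are real, so by (H) the function $f$ is holomorphic and bounded by $B$ on $|s|<N^{b_{l-1}}$. By Cauchy's estimate, $|f'|\le B$ on $|s|<R:=N^{b_{l-1}}/2$. Also $|f'|\le N^{-\kappa}$ on $S$, and $BR^{-r_l}\le2^{r_l}/N$.

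Apply Lemma 1 to $f'$ with $r=r_l$ and $\rho=N^{b_l}$, and integrate along a radius. For $|s|\le\rho$,
$$|f(s)-f(0)|\le C_{r_l}\,\rho^{r_l+1}\big(N^{-\kappa}+2^{r_l}N^{-1}\big)=O(N^{-\kappa/2}).$$
This proves (3).

*Step 3: the output.* Apply (3) to $G$. It gives $|G(X+sv_K)-G(X)|\le2N^{-\kappa/3}$ whenever $|Z|+|s|\le N^{b_{A+1}}$. Since $Z$ has Gaussian tails, the theorem holds for any positive $b<\min(b_{A+1},\kappa/3,c,\varepsilon/5)$. ∎

## C Proofs for Section 4

The conclusion of Theorem 1 persists when $b$ is decreased, so we assume $b\le\alpha/4$.

We also use Vitale's inequality [Vit96]. For a bounded centered Gaussian process $(Y_u)$, it states that
$$\mathbb E\exp\sup_u\big(Y_u-\tfrac12\mathbb EY_u^2\big)\le\exp\mathbb E\sup_uY_u .$$
For $0\le\beta\le A\sqrt{\log N}$ it gives
$$\mathcal W:=\int\sup_{u\in U}e_u\,\mathrm d\gamma\le e^{\beta\omega}=N^{o(1)}. \tag{4}$$

### C.1 The Sample Selected by the Empirical Flow

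Put $c_k(\beta)=\langle a_\beta,v_k\rangle$. By (1) and Assumption 1,
$$|c_k'-\pi_k|\le2\mu,\qquad c_k(\beta)/\beta\to\langle y_I,v_k\rangle\quad\text{as }\beta\to\infty. \tag{5}$$
The limit in (5) is uniquely maximized at $k=I$.

**Lemma 4.** *Under Assumption 1, for each fixed $\tau\in(0,1)$ we have $\langle x,v_I\rangle\ge(1-3\tau)\beta_*$ with probability $1-o(1)$.*

*Proof.* Let $\beta_\pm=(1\pm\tau)\beta_*$.

*Step 1: before collapse.* The law of $a_\beta$ has density $N^{-1}\sum_ke_{y_k}$ with respect to $\gamma$. Hence
$$\mathbb E\max_k\pi_k=\frac1N\int\max_ke_{y_k}\,\mathrm d\gamma.$$
Let $\beta\le\beta_-$ and $h=\tau\beta_*/2$. On the set $\{\langle a,v_k\rangle\le\beta+h\}$,
$$e_{y_k}\le e_{u_k}\exp(\beta^2/2+\beta h+\beta^2\mu)\le2N^{(1-\tau/2)^2}e_{u_k}.$$
The integral of $e_{y_k}$ over the complementary set is at most $\mathbb P(Z>h-\beta\mu)$, with $Z$ standard normal. By (4),
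$$\mathbb E\max_k\pi_k\le2N^{(1-\tau/2)^2-1}\mathcal W+\mathbb P(Z>h-\beta\mu)=o(1),$$
uniformly in $\beta\le\beta_-$. Thus $\int_0^{\beta_-}\max_k\pi_k\,\mathrm d\beta=o(\beta_*)$ in probability.

*Step 2: after collapse.* Let $\beta\ge\beta_+$ and $t=(\beta-\beta_*)/8$. Then $t\ge\tau\beta/16\ge2\mu\beta$. Represent the law of $a_\beta$ by $g+\beta y_J$. With probability at least $1-2e^{-t^2/2}$,
$$\langle g,v_J\rangle\ge-t\qquad\text{and}\qquad\max_k\langle g,v_k\rangle\le\beta_*+t.$$
In that case $c_J\ge\beta-2t$, and every other $c_k$ is at most $\beta_*+2t=\beta-6t$.

Apply this to the flow at the times $\beta_++j$, $j=0,1,2,\dots$. The failure probabilities sum to $o(1)$. So with probability $1-o(1)$, at each of these times one coordinate leads all others by at least $4t>4$. Since $|c_k'|\le2$, the leader is the same at consecutive times. By (5), it is $I$. In particular, $c_I(\beta_+)\ge\beta_*$.

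*Step 3: back to the seed.* Integrating (5) gives, with probability $1-o(1)$,
$$\langle x,v_I\rangle\ge c_I(\beta_+)-\int_0^{\beta_-}\max_k\pi_k\,\mathrm d\beta-2\tau\beta_*-2\mu\beta_+\ge(1-3\tau)\beta_*.\qquad∎$$

### C.2 Proof of Theorem 2

Set $h=(1-b/8)\beta_*$ and
$$H_k=\{w\in\mathbb R^d:|w|\le A+2,\ |\langle w,v_k\rangle|>2N^{-b}\}.$$
We first show that, for an independent uniform index $K$,
$$\mathbb P\big(G(x+hv_K)\in H_K\big)\le N^{-b/2}. \tag{6}$$

*Type (a).* By Theorem 1, $|G(x+hv_K)-G(x)|\le N^{-b}$ except with probability $N^{-b}$. When this holds, the event in (6) forces $|G(x)|\le A+3$ and $|\langle G(x),v_K\rangle|>N^{-b}$. Since $K$ is independent of $G(x)$, Lemma 2 bounds the probability of this by $O(N^{2b-1})$. This proves (6).

*Type (b).* Apply Theorem 1 to the network $G_r(\nu\,\cdot)$ at the admissible input $X_r/\nu$, with shift $h/\nu\le N^b$. Except with probability $n_0N^{-b}$,
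$$|G_r(X_r+hv_K)-G_r(X_r)|\le N^{-b}\qquad\text{for all }r. \tag{7}$$

Let $\tilde X_r$ be the inputs in a run from the seed $x+hv_K$. At each step, couple the conditional laws of $\tilde X_r-hv_K$ and $X_r$ maximally. Suppose they agreed, and (7) held, at all earlier steps. The two laws are then Gaussians with covariance $\nu^2I_d$ whose means differ by at most $N^{o(1)-b}$. Their total variation distance is at most $N^{o(1)-b}$.

Summing over the steps, the two outputs differ by at most $N^{-b}$ except with probability $N^{o(1)-b}$. Now (6) follows as for type (a).

*Conclusion.* Substitute $x\mapsto x+hv_k$ in the Gaussian integral. The density ratio is $e^{-h\langle x,v_k\rangle-h^2/2}$, which is at most $e^{-h^2/2}$ on $\{\langle x,v_k\rangle\ge0\}$. Therefore
$$\sum_k\mathbb P\big(\langle x,v_k\rangle\ge h,\ G(x)\in H_k\big)\le Ne^{-h^2/2}N^{-b/2}\le N^{-b/4}.$$

By Lemma 4 with $\tau=b/24$, we have $\langle x,v_I\rangle\ge h$ with probability $1-o(1)$. Hence $G(x)\notin H_I$ with probability $1-o(1)$. If $|G(x)|>A+2$, then $|G(x)-y_I|>1$. Otherwise
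$$|G(x)-y_I|\ge\langle y_I-G(x),v_I\rangle\ge1-\mu-2N^{-b}.\qquad∎$$

### C.3 Proof of Theorem 3

Write $n=\log N$, $h=n^{-3/5}$ and $s_k=\langle x,v_k\rangle$. Let $M=s_i$ be the largest of the $s_k$, and let $T=\sum_ke^{\beta_*(s_k-\beta_*)}$.

*Step 1: typical seeds.* With probability $1-o(1)$,
$$T\le n,\qquad \beta_*-n^{-1/4}\le M\le\beta_*,\qquad \max_{k\ne i}s_k\le M-h. \tag{8}$$

The first bound follows from $\mathbb ET=1$. The upper bound on $M$ is a union bound. By Slepian's inequality, $M$ stochastically dominates $\sqrt\mu\,Z_0+\sqrt{1-\mu}\max_{1\le k\le N}Z_k$, where the $Z_k$ are independent standard normals. This variable is $\beta_*-O(n^{-1/2}\log n)$ with probability $1-o(1)$, which gives the lower bound.

For the last bound, let $V_k$ be the set of seeds at which $s_k$ is largest. On $V_k+2hv_k$, the index $k$ leads by at least $2h(1-\mu)\ge h$. These translated sets are therefore disjoint. Since $\mathbb EM\le\beta_*$, their total Gaussian measure is
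$$\mathbb Ee^{-2hM-2h^2}\ge1-2h\beta_*-2h^2=1-o(1).$$

*Step 2: the flow selects $i$.* Assume (8). For unstructured data, $\pi_k\propto e^{\beta c_k}$ and $|c_k'-\pi_k|\le\mu$. Let $\Delta(\beta)=\min_{k\ne i}(c_i-c_k)$, so that $\Delta(0)\ge h$.

While $\Delta\ge0$, each difference $c_i-c_k$ has derivative at least $-2\mu$. Thus $\Delta\ge h/2$ up to time $\beta_1=h/(4\mu)$. After $\beta_1$, as long as $\Delta\ge h/4$, we have
$$\pi_i\ge1-Ne^{-h^2/(16\mu)}\ge3/4,$$
so every difference increases. Hence $i$ leads forever, and $I=i$ by (5).

*Step 3: the network.* Let $\sigma$ be the logistic function and $\lambda=\exp(n^{4/5})$. Define
$$\varphi_k=\sigma\big(n(s_k-\beta_*)\big),\qquad \Sigma=\sum_k\varphi_k,\qquad G(x)=\sum_k\sigma\big(\lambda(2\varphi_k-\Sigma)-2n\big)\,y_k.$$
This satisfies Definition 1, because $\sigma$ is holomorphic and bounded by $1$ on $\{|\operatorname{Im}\zeta|<1\}$.

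Since $\varphi_k\le\min(1,e^{n(s_k-\beta_*)})$ and $n\ge\beta_*$, we have $\Sigma\le T$. The expected largest neuron is therefore $O(n^{3/2}+\lambda)$. At most one index has $2\varphi_k>\Sigma$, so $|G|\le2$ everywhere. The network is thus normalized.

Under (8), we have $\varphi_i\ge\frac12e^{n(M-\beta_*)}\ge\frac12e^{-n^{3/4}}$ and $\sum_{k\ne i}\varphi_k\le Te^{(n-\beta_*)(M-h-\beta_*)}$. Consequently
$$\frac{\sum_{k\ne i}\varphi_k}{\varphi_i}\le2n\exp\big(\beta_*n^{-1/4}-(n-\beta_*)h\big)=o(1).$$
It follows that $\lambda(2\varphi_i-\Sigma)\ge\lambda\varphi_i/2\ge4n$. The coefficient of $y_i$ in $G$ is then at least $1-N^{-2}$, and every other coefficient is at most $N^{-2}$. So $|G(x)-y_I|\le1/N$ with probability $1-o(1)$. Since $G$ is bounded, $\mathcal E_{\mathtt{mem}}(G)=o(1)$. ∎

### C.4 Proof of Theorem 4

Again let $n=\log N$. Let $2^{k_1}$ and $2^{k_2}$ be the smallest powers of two that are at least $\sqrt{Nnd}$ and $\sqrt{Nn/d}$, respectively. Then $k_1+k_2\le2n\le d$. The last inequality holds because the Gram matrix of the $v_k$ has rank at least $N/(1+N\mu^2)$.

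Fill a table $(y_{ij})$, indexed by $i\in\{0,1\}^{k_1}$ and $j\in\{0,1\}^{k_2}$, with the training samples as evenly as possible. The table has at least $Nn$ entries, so a uniform entry is within $1/n$ of $p_{\mathtt{emp}}$ in total variation.

The first layer computes $\sigma(n^3x_r)$ for $r\le k_1+k_2$. Split these values into $\chi\in[0,1]^{k_1}$ and $\chi'\in[0,1]^{k_2}$. The second layer computes
$$p_i=\sigma\big(n^2(\tfrac14-\|\chi-i\|_1)\big),\qquad q_j=\sigma\big(n^2(\tfrac14-\|\chi'-j\|_1)\big).$$
The arguments are affine on the unit cube. Put $t_j=\sum_ip_iy_{ij}$ and $\zeta_j=-n^2(1-q_j)$. The third layer and the output are given coordinatewise by
$$G(x)=4N\sum_j\big[\sigma(\zeta_j+t_j/N)-\sigma(\zeta_j)\big].$$
The network has $O(2^{k_1}+2^{k_2}d)=O(\sqrt{Nd\log N})$ neurons.

For every $x$, all but at most one of the $p_i$ are at most $e^{-n^2/4}$, and the same holds for the $q_j$. By the mean value theorem, the $j$th contribution to $G$ is $t_j$ with each coordinate multiplied by $4\sigma'(\zeta_j+O(1/N))$. Hence $|G|=O(1)$. The expected largest neuron is polylogarithmic, so the network is normalized.

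With probability $1-O(1/n)$, all the coordinates used satisfy $|x_r|\ge n^{-2}$. Their sign pattern $(i,j)$ then has $p_i,q_j\ge1-e^{-n^2/5}$. Since $4\sigma'(0)=1$, we get $|G(x)-y_{ij}|=o(1)$. The sign pattern is uniform and $G$ is bounded, so the $W_2$ distance tends to zero. ∎

### C.5 Proof of Theorem 5

Here $c>0$ may decrease from line to line. For measurable $D$ with $|D|\le A+1$, put
$$R(D,u)=\mathbb E|D(g+\beta u)-u|^2=\int|D-u|^2e_u\,\mathrm d\gamma .$$
Let $P$, $P_0$ and $\hat P$ be the laws of $g+\beta y$, $g+\beta u$ and $g+\beta u_J$, respectively.

*Step 1: the test loss.* Let $v'$ be an independent copy of $v$. We have $\mathbb E\langle v,v'\rangle^2=1/d$ and $\mathbb Ee^{t\langle v,v'\rangle}\le e^{t^2/(2d)}$. Therefore
$$\|\mathbb E_ve_v-1\|_{L^2(\gamma)}^2=\mathbb Ee^{\beta^2\langle v,v'\rangle}-1\le N^{-c},$$
$$\|\mathbb E_v[v\,e_v]\|_{L^2(\gamma)}^2=\mathbb E\big[\langle v,v'\rangle e^{\beta^2\langle v,v'\rangle}\big]\le N^{-c}.$$

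Condition on $u$ and expand $|D-u-v|^2=|D-u|^2+1-2\langle D-u,v\rangle$. The first estimate lets us delete $\beta v$ from the input in the first term. The second estimate bounds the expectation of the last term. Thus
$$\ell_{\mathtt{test}}(D)=1+\mathbb E_uR(D,u)+O(N^{-c}),\qquad \mathrm{TV}(P,P_0)\le N^{-c}. \tag{9}$$

*Step 2: the shared structure.* Let $\psi(u)=(1,u,|u|^2)$ and
$$\Xi=\int\Big|\frac1N\sum_k\psi(u_k)e_{u_k}-\mathbb E_u[\psi(u)e_u]\Big|\,\mathrm d\gamma.$$
A pointwise variance bound and (4) give $\mathbb E\,\Xi=O(N^{-1/2}\mathcal W)$. So with probability $1-o(1)$, we have $\Xi\le N^{-1/3}$ and Assumption 1 holds. Fix such a training set.

The function $|D-u|^2$ is linear in $\psi(u)$, with a bounded coefficient vector. Hence, simultaneously for all $D$,
$$\frac1N\sum_kR(D,u_k)=\mathbb E_uR(D,u)+O(N^{-1/3}),\qquad\mathrm{TV}(\hat P,P_0)\le N^{-1/3}. \tag{10}$$

*Step 3: the training loss.* Let $D$ be any network in the class. Let $B_k$ be the set of inputs $a$ at which
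$$|D(a+\beta v_k)-D(a)|>N^{-b}\qquad\text{or}\qquad|\langle D(a),v_k\rangle|>N^{-b}.$$
Theorem 1 and Lemma 2 give $N^{-1}\sum_kP(B_k)\le2N^{-b}$. By (9) and (10), $N^{-1}\sum_k\hat P(B_k)\le N^{-c}$.

Write $\bar e=N^{-1}\sum_ke_{u_k}$ for the density of $\hat P$ with respect to $\gamma$. By Cauchy–Schwarz,
$$\Big(\frac1N\sum_k\int_{B_k}e_{u_k}\,\mathrm d\gamma\Big)^2\le\Big(\frac1N\sum_k\hat P(B_k)\Big)\int\frac{N^{-1}\sum_ke_{u_k}^2}{\bar e}\,\mathrm d\gamma\le N^{-c}\,\mathcal W .$$
So $g+\beta u_J\notin B_J$ except with polynomially small probability. For inputs outside $B_J$, using also $|\langle u_J,v_J\rangle|\le\mu$,
$$|D(g+\beta y_J)-y_J|^2=1+|D(g+\beta u_J)-u_J|^2+O(N^{-b}).$$
All terms are bounded, and therefore
$$\ell_{\mathtt{train}}(D)=1+\frac1N\sum_kR(D,u_k)+O(N^{-c}).$$
Together with (9) and (10), this proves the uniform bound.

*Step 4: the converse.* The denoiser $D_\beta^{\mathtt{emp}}$ is a single softmax layer. Its $N$ neurons are $\beta\langle a,y_k\rangle-\beta^2|y_k|^2/2$. At the test input, their expected maximal size is $O(\log N)$, and the output is bounded by $A+1$.

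If $\beta\ge(1+\tau)\beta_*$, Step 2 of Lemma 4 shows that $J$ can be recovered from $g+\beta y_J$ with probability $1-o(1)$. The posterior mean $D_\beta^{\mathtt{emp}}$ minimizes the training loss, so $\ell_{\mathtt{train}}=o(1)$. Finally, (9) gives $\ell_{\mathtt{test}}\ge1-o(1)$. ∎
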